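# Near-Optimal Time–Space Tradeoffs for Kernel Density Estimation, with Additive Dependence on the Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel density estimation (KDE) data structure stores a point set and returns a $1\pm\epsilon$ approximation to the average kernel value $\mu$ between a query and the set. For the high-dimensional Gaussian kernel, the best known query times are $\epsilon^{-2}\mu^{-0.173}$ in essentially linear space and about $\epsilon^{-2}\mu^{-0.05}$ in space $\epsilon^{-2}\mu^{-4.15}$. Beyond that space the known tradeoff is flat. We improve these bounds in two directions.

First, space $\epsilon^{-2}\mu^{-s}$ suffices for query exponent $\frac1{16s}+\frac1{128s^3}+O(s^{-4})$, and linear space suffices for exponent $1/13$. Improving either displayed coefficient, or going below $2/27$ in linear space, would beat the optimal hashing tradeoff for finding a planted near neighbor.

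Second, the costs of precision and of low density need not multiply. In linear space we obtain query time $\epsilon^{-2}+\mu^{-27/98}$. Thus the exponent of $1/\mu$ is zero whenever $\epsilon\le\mu^{0.138}$. All bounds hold up to logarithmic and $\mu^{-o(1)}$ factors.

## 1 Introduction

Averaging a kernel over a sample is a basic operation in nonparametric statistics and kernel methods. In the data structure version of this task, we preprocess a set $\mathcal P\subset\mathbb R^d$ of $n$ points. Given a query $q$, we must approximate

$$\mu^*=\frac1n\sum_{p\in\mathcal P}K(p,q)$$

within a factor $1\pm\epsilon$, with probability $0.9$. We study the Gaussian kernel, which after rescaling is $K(p,q)=e^{-\|p-q\|^2}$. As usual, a number $\mu$ with $\mu^*\le\mu\le4\mu^*$ is given. In this section we suppress logarithmic and $\mu^{-o(1)}$ factors.

Uniform sampling takes time and space $\epsilon^{-2}\mu^{-1}$, and we call this amount of space *linear*. Charikar & Siminelakis (2017) used locality sensitive hashing (LSH) to lower the exponent of $1/\mu$ in the query time to $1/2$. Charikar et al. (2020) reached $0.25$ with data-independent LSH and $0.173$ with data-dependent LSH.

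The closest work to ours is *Faster Kernel Density Estimation via Hashing Based Time-Space Tradeoffs*, cited below as [FKDE]. It uses asymmetric data-independent LSH to trade space $\epsilon^{-2}\mu^{-1-\delta}$ against query time. Its query exponent falls from $0.1865$ at $\delta=0$ to about $0.05$ at $\delta\approx3.15$, and then stops falling.

### 1.1 Our Contributions

We write $s=1+\delta$ for the space exponent. Our first result removes the plateau.

**Theorem 1** (Informal; see Theorem 13). *For every $s\ge1$, Gaussian KDE can be solved with space $\epsilon^{-2}\mu^{-s}$ and expected query time $\epsilon^{-2}\mu^{-\xi(s)}$, where*

$$\xi(s)=\frac1{16s}+\frac1{128s^3}+O(s^{-4}).$$

*In linear space the query exponent can be taken to be $1/13$.*

Proposition 15 gives an explicit barrier $\xi_*(s)$ with the same two leading terms. Any exponent below $\xi_*(s)$ would find planted near neighbors faster than the tradeoff of Andoni et al. (2017), which is optimal in their model of hashing-based structures.

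| Space exponent $s$ | [FKDE] | This paper | Barrier $\xi_*(s)$ |
|---|---|---|---|
| $1$ | $0.1865$ | $1/13<0.07693$ | $2/27>0.07407$ |
| $1.38$ | not tabulated | $0.04961$ | $0.04881$ |
| $4.15$ | $\approx0.05$ | $0.01518$ | $0.01517$ |
| $s\to\infty$ | $\approx0.05$ | $(1+O(s^{-3}))\,\xi_*(s)$ | $\sim1/(16s)$ |

In all the bounds above, a power of $1/\mu$ multiplies $\epsilon^{-2}$. Our second result replaces the product by a sum.

**Theorem 2** (Informal; see Theorem 14). *Let $N=\epsilon^{-2}\mu^{-1}$. For every $s\ge1$, Gaussian KDE can be solved with space $N^s$ and expected query time $\epsilon^{-2}+\mu^{-1/(4s-1)}$. In linear space the query time can be taken to be $\epsilon^{-2}+\mu^{-27/98}$.*

For $\epsilon\le\mu^{27/196}$, a linear-space structure therefore answers queries in time $\epsilon^{-2}$. This is what sampling costs when the density is constant.

Two questions remain open. We do not close the gap between $2/27$ and $1/13$. Also, [FKDE] asks whether constant query time is possible in polynomial space. Our barrier gives evidence against this, but it is a reduction and not an unconditional lower bound.

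### 1.2 Technical Overview

**From KDE to range reporting.** We use the framework of Charikar et al. (2020). For each level $j$ it takes a sample $X$ of about $e^{-j}/\mu$ points, and asks for all sampled points within squared distance $j$ of the query. Rescale this distance to $1$, and define the *mass* of a set $Y$ at *tilt* $t$ by

$$M_t(Y)=\sum_{x\in Y}e^{-t(\|x-q\|^2-1)}.\tag{1}$$

The sample satisfies $\ln|X|+j\approx\ln(1/\mu)$ and $\mathbb E\,M_j(X)=O(1)$. We use no other property of it.

**The tree.** Our tree follows the data-dependent constructions of Andoni & Razenshteyn (2015) and Andoni et al. (2017), which Charikar et al. (2020) first applied to KDE. A node holds points near a sphere. Dense caps are removed and recentered, and the remaining points are distributed among random Gaussian filters. Recentering changes the correlation $\alpha$ between the query and a point at distance $1$, in a way that the dataset controls. Charikar et al. (2020) handle this by following the whole distance profile through a linear program.

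**Our contribution: one potential for size and tilt.** We attach a tilt $t$ to every node and use the potential $\ln|Y|+t$. A filter step makes progress in two ways:

- It shrinks $Y$, because $Y$ has no dense cap.
- It penalizes far points at a rate exponential in their squared distance. This lets us lower $t$ while keeping the mass under control.

The first effect is strong when $\alpha$ is large, and the second when $\alpha$ is small. A dataset can slow either effect, but not their sum. Once $t$ reaches $0$, the mass of a set equals its size, so we can afford to scan it. The analysis thus reduces to inequalities in the single variable $\alpha$ (Definition 4).

**Why the precision becomes additive.** The analysis bounds the number of visited nodes separately from their total mass. Enlarging the sample by a factor $\epsilon^{-2}$ multiplies the mass by that factor, but has a much smaller effect on the number of nodes. Suitable filters keep the mass from growing, so a single traversal collects all the required samples.

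### 1.3 Related Work

Backurs et al. (2019) reduced the space of hashing-based KDE estimators to linear, and Gorodissky & Wagner (2026) construct such estimators for $p$-exponential kernels. Discrepancy methods achieve a $1/\epsilon$ dependence for additive error (Phillips & Tai, 2020) and for slowly decaying kernels (Charikar et al., 2024). Wagner (2026) and Mahabadi et al. (2026) give recent additive-error bounds for the Gaussian kernel. Asymmetric filters were also developed by Christiani (2017). Output-sensitive range reporting with LSH was studied by Ahle et al. (2017).

## 2 Preliminaries

### 2.1 Basic Setup

**Definition 3** (Setup). We are given $\epsilon\in(0,1)$ and $\mu$ with $\mu^*\le\mu\le4\mu^*$. As in [FKDE], the dimension is $d\le\log^{O(1)}(1/\mu)$, and the query is independent of the random choices of the structure. We place no lower bound on $\epsilon$.

We count real arithmetic operations and allow Gaussian sampling. The notation $\widetilde O$ hides powers of $\log(1/(\epsilon\mu))$. The $o(1)$ terms refer to $\mu\to0$ with the space exponent fixed. Sets of points may contain repetitions.

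### 2.2 Gaussian Filters on the Sphere

Let $Q_\alpha(a,b)=a^2+b^2+2\alpha ab$. A *plan* for $\alpha\in(0,1]$ is a tuple $(a,b,u,v)$ of nonnegative numbers with $Q_\alpha(a,b)=1$. Its thresholds $\eta,\zeta$ and its *progress* $W$ are

$$\eta=a+\alpha b,\qquad\zeta=b+\alpha a,\qquad W=\eta^2+2(1-\alpha)uv.$$

Expanding the squares gives

$$1-\eta^2=b^2(1-\alpha^2),\qquad1-\zeta^2=a^2(1-\alpha^2).\tag{2}$$

**Definition 4** (Admissible triples). A triple $(w,A,B)\in(0,1]\times[0,1]^2$ is *admissible* if, from each $\alpha\in(0,1]$, one can compute in constant time a plan with

$$W\ge w,\qquad1-\zeta^2\le A,\qquad Q_\alpha(u-a,v-b)\le B.\tag{3}$$

Since $\sqrt{Q_\alpha}$ is a seminorm, such a plan has $Q_\alpha(u,v)\le4$. Hence $u,v\le2$.

Fix parameters $k>0$ and $\gamma\in(0,1)$. A *filter* is a vector $g\sim\mathcal N(0,I_d)$. A unit data vector $x$ *passes* it if $\langle g,x\rangle\ge\eta\sqrt{2k}$. A unit query vector $y$ passes it if $\langle g,y\rangle\ge\zeta\sqrt{2k}$.

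**Definition 5** (Spread sets). A finite set $U$ of unit vectors is *spread* if, for every unit vector $\theta$, at most $e^{-k}|U|$ of its members $x$ satisfy $\langle\theta,x\rangle\ge\gamma$.

The next two lemmas are proved in Appendix A.

**Lemma 6** (One filter). *Fix a plan satisfying (3), a data vector $x$ and a query vector $y$. Let $\beta=\langle x,y\rangle$.*

1. *The vector $y$ passes with probability at most $e^{-(1-A)k}$.*
2. *Both vectors pass with probability at most $e^{-(1-B)k-2uv(\alpha-\beta)k}$.*
3. *Suppose that $\beta\ge\alpha$, that $U$ is spread, and that $e^{\gamma k}\ge100$. With probability at least $\frac15e^{-k-3\sqrt k}$, both vectors pass and at most $e^{-(\eta^2-3\gamma)k}|U|$ data vectors of $U$ pass.*

To make a set spread we use a version of the cap-finding procedure of Andoni & Razenshteyn (2015). To *carve* $U$, repeat the following round while $U$ is nonempty. Sample $\lceil e^{3k}\rceil$ members $y\in U$ uniformly and independently. If one of the caps

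$$C(y)=\{x\in U:\langle x,y\rangle\ge\gamma^2/2\}$$

has at least $e^{-2k}|U|$ members, remove one such cap from $U$. Otherwise stop.

**Lemma 7** (Carving). *Suppose $\gamma^2/4\ge e^{-k}$. Carving a nonempty set $U$ removes at most $1+e^{2k}\ln|U|$ caps. The remainder fails to be spread with probability at most $|U|\exp(-e^k)$.*

## 3 Framework for KDE

This section restates the reduction of Charikar et al. (2020) in terms of mass, and adds an oversampling parameter $\lambda$.

**Definition 8** (Recovery structures). A *recovery structure* for a set $X\subset\mathbb R^d$ and a tilt $D\ge0$ takes a query $q$ and reports points of $X$ within distance $1$ of $q$. Each such point must be reported with probability at least $1/2$.

The structure has *exponents* $(s,\rho_1,\rho_2)$ if the following hold whenever $\Lambda\ge\ln|X|+D$ and $d\le\Lambda^{O(1)}$:

- Its space and preprocessing time are at most $e^{s\Lambda+o(\Lambda)}$.
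- Its expected query time is at most $e^{o(\Lambda)}\big(e^{\rho_1\Lambda}+M_D(X)\,e^{\rho_2\Lambda}\big)$.

Let $J=\lceil\ln(1/\mu)\rceil$. For $1\le j\le J$, the level set $\mathcal L_j$ consists of the points $p\in\mathcal P$ with $j-1\le\|p-q\|^2<j$. All remaining points form $\mathcal L_{J+1}$. Fix $1\le\lambda\le\min(\epsilon^{-2},1/\mu)$ and put $m_j=\lceil\lambda e^{1-j}/\mu\rceil$.

**Algorithm 1: KDE Preprocess.** Repeat the following $I=\lceil80/(\lambda\epsilon^2)\rceil$ times, independently.

1. For each $j\le J+1$, draw a sample $\mathcal P_j$ of $m_j$ independent uniform points of $\mathcal P$.
2. For each $j\le J$, build $\lceil\log_2(20I\sum_im_i)\rceil$ independent recovery structures for $X=\mathcal P_j/\sqrt j$ and $D=j$.

**Algorithm 2: KDE Query.** In each repetition, do the following.

1. For $j\le J$, query the level-$j$ structures at $q/\sqrt j$, and discard duplicate sample indices.
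2. Scan $\mathcal P_{J+1}$ directly.
3. From the points found, compute $Z=\sum_{j\le J+1}\frac1{m_j}\sum_{p\in\mathcal P_j\cap\mathcal L_j}K(p,q)$.

Return the average of $Z$ over the repetitions.

**Theorem 9.** *Given recovery structures with exponents $(s,\rho_1,\rho_2)$, Algorithms 1 and 2 solve Gaussian KDE. Up to a factor $\widetilde O(\mu^{-o(1)})$, their space and expected query time are, respectively,*

$$\frac{(\lambda/\mu)^s}{\lambda\epsilon^2}\qquad\text{and}\qquad\frac{(\lambda/\mu)^{\rho_1}+\lambda(\lambda/\mu)^{\rho_2}}{\lambda\epsilon^2}.$$

*Given random access to $\mathcal P$, the preprocessing time obeys the space bound.*

*Proof.* By a union bound, all the sets $\mathcal P_j\cap\mathcal L_j$ are recovered completely, except with probability $1/20$.

Consider $Z$ as defined with complete recovery. Its mean is $\mu^*$. Let $\mu_j$ be the contribution of $\mathcal L_j$ to $\mu^*$. Since $K\le e^{1-j}$ on $\mathcal L_j$,

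$$\operatorname{Var}Z\le\sum_j\frac{e^{1-j}\mu_j}{m_j}\le\frac{\mu\mu^*}{\lambda}\le\frac{4(\mu^*)^2}{\lambda}.$$

By Chebyshev's inequality, the average has error above $\epsilon\mu^*$ with probability at most $1/20$.

For $j\le J$ we have $m_je^j\le6\lambda/\mu$. We may therefore take $\Lambda=\ln(6\lambda/\mu)=\Theta(\ln(1/\mu))$ at every level. The expected mass at level $j$ is $m_je^j\mu^*\le6\lambda$. Finally, $m_{J+1}\le\lceil\lambda\rceil$. Summing the costs gives the stated bounds. ∎

**Remark 10.** The theorem also holds for $K(p,q)=e^{-\phi(\|p-q\|^2)}$, where $\phi$ is any increasing concave bijection of $[0,\infty)$. Define the levels by the value of $\phi$, and rescale level $j$ by $r_j=\sqrt{\phi^{-1}(j)}$. Take $D=r_j^2\phi'(r_j^2)$, where $\phi'$ is a supergradient. Concavity gives $D\le j$ and bounds each term of the mass by $e^jK(p,q)$, so the same proof applies. In particular, our upper bounds cover the exponential kernel.

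## 4 Data Structure for the Level-$j$ Recovery Problem

**Parameters.** Fix an admissible triple $(w,A,B)$. We may assume that $\Lambda$ exceeds a large constant, since otherwise we scan $X$. Set

$$k=\sqrt\Lambda,\qquad\gamma=1/\ln\Lambda,\qquad\nu=\gamma^6,\qquad T=\lceil e^{(1+\gamma)k}\rceil.$$

**Nodes and shells.** A node is a tuple $(Y,o,R,R',t)$. Here $Y\subseteq X$ is nonempty, and every $x\in Y$ satisfies $R-\nu\le\|x-o\|<R$. A query *fits* the node if $R'-\nu\le\|q-o\|<R'$. At a node we write $\hat x=(x-o)/\|x-o\|$.

The procedure $\mathrm{Split}(Y,o,t)$ first partitions $Y$ into its nonempty shells

$$Y_R=\{x\in Y:R-\nu\le\|x-o\|<R\},\qquad R\in\{\nu,2\nu,\dots\}.$$

It then creates a node $(Y_R,o,R,R',t)$ for each shell and each $R'\in\{\nu,2\nu,\dots\}$ with $|R-R'|\le1+\nu$.

**Roots.** Partition $X$ by a uniformly shifted grid of side $4\sqrt d$. For each nonempty cell, with point set $Y$ and center $o$, call $\mathrm{Split}(Y,o,D)$. The resulting nodes are the roots. Store the nonempty cells in a search tree. Every node is then processed as follows, using fresh randomness.

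**Algorithm 3: Processing a node $(Y,o,R,R',t)$.**

1. If $t\le0$ or $\min(R,R')\le\gamma$, store $Y$ as a list and stop.
2. Carve $\{\hat x:x\in Y\}$. For each removed cap $C(\hat y)$, call Split on its points, with center $o+\frac{\gamma^2}2R\hat y$ and tilt $t$. The nodes created are the *cap children*. Let $Y'$ be the set of remaining points.
3. Put $\alpha=\dfrac{R^2+R'^2-1}{2RR'}-\gamma$. If $\alpha\le0$, store $Y'$ as a list and stop.
4. Take a plan for $\alpha$ satisfying (3), and draw $T$ filters. (Claim 16 shows that $\alpha\le1$.) For each filter $g$, let $Y_g=\{x\in Y':\hat x\text{ passes }g\}$. If $1\le|Y_g|\le e^{-(\eta^2-3\gamma)k}|Y'|$, create the *filter child*
$$\Big(Y_g,\ o,\ R,\ R',\ t-\frac{uvk}{RR'}\Big).$$

**Algorithm 4: Recovery Query.** Start at those roots of the cell of $q$ that $q$ fits. At each visited node, do the following.

1. Scan its list, if it has one, and report the points within distance $1$.
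2. Visit each cap child that $q$ fits.
3. Visit each filter child whose filter $\hat q$ passes.

The following is our main technical lemma. Its proof is in Appendix B.

**Lemma 11.** *For every admissible triple $(w,A,B)$, this construction is a recovery structure with exponents $(1/w,\ A/w,\ B/w)$.*

## 5 KDE Data Structure Tradeoffs

It remains to choose the triples. The following lemma is proved in Appendix C by explicit inequalities.

**Lemma 12.** *The following triples are admissible.*

- **(a)** $(1,\ 27/125,\ 0)$.
- **(b)** $(w,\ w^2/4,\ 0)$, *for* $0<w\le1$.
- **(c)** $(1,\ 1/13,\ 1/13)$.
- **(d)** $(4\sigma-4\sigma^3-5\sigma^4,\ \sigma^2,\ \sigma^2)$, *for* $0<\sigma\le0.28$, *provided the first entry is at most* $1$.

The function $4\sigma-4\sigma^3-5\sigma^4$ increases on $[0,0.28]$ from $0$ to a value above $1$. So for each $s\ge1$ there is a unique $\sigma$ in this interval with

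$$4\sigma-4\sigma^3-5\sigma^4=1/s.\tag{4}$$

Define $\xi(s)=s\sigma^2$. Inverting (4) gives $\sigma=\frac1{4s}+\frac1{64s^3}+O(s^{-4})$, which yields the expansion in Theorem 1.

**Theorem 13.** *In the setup of Definition 3, for every fixed $s\ge1$ there is a Gaussian KDE data structure with*

- *space and preprocessing time $\widetilde O(\epsilon^{-2}\mu^{-s-o(1)})$, and*
- *expected query time $\widetilde O(\epsilon^{-2}\mu^{-\xi(s)-o(1)})$.*

*For $s=1$, the exponent $\xi(s)$ may be replaced by $1/13$.*

*Proof.* Apply Lemma 11 to triple (d) or (c). Then use Theorem 9 with $\lambda=1$. ∎

**Theorem 14.** *In the same setup, let $N=\epsilon^{-2}\mu^{-1}$. For every fixed $s\ge1$ there is a Gaussian KDE data structure with*

- *space and preprocessing time $\widetilde O(N^s\mu^{-o(1)})$, and*
- *expected query time $\widetilde O\big((\epsilon^{-2}+\mu^{-1/(4s-1)})\,\mu^{-o(1)}\big)$.*

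*For $s=1$, the exponent $1/(4s-1)$ may be replaced by $27/98$.*

*Proof.* Triples (b) and (a) give exponents $(s,\rho,0)$ with $\rho=1/(4s)$ and $\rho=27/125$, respectively. Use Theorem 9 with $\lambda=\min(\epsilon^{-2},1/\mu)$. The space bound is $N(\lambda/\mu)^{s-1}\le N^s$.

If $\lambda=1/\mu$, then $(\lambda/\mu)^\rho=\lambda^{2\rho}\le\lambda$, and the time bound is at most $2\epsilon^{-2}$.

If $\lambda=\epsilon^{-2}$, the time bound is $N^\rho+\epsilon^{-2}$. Moreover,

$$N^\rho=(\epsilon^{-2})^\rho\,\big(\mu^{-\rho/(1-\rho)}\big)^{1-\rho}\le\epsilon^{-2}+\mu^{-\rho/(1-\rho)}.\qquad∎$$

**The near neighbor barrier.** Andoni et al. (2017) solve Euclidean $c$-approximate near neighbor search on $m$ points, in dimension $m^{o(1)}$, with space $m^{1+\rho_s+o(1)}$ and query time $m^{\rho_q+o(1)}$ whenever

$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_s}\ge\sqrt{2c^2-1}.\tag{5}$$

Using random instances with a planted neighbor, they also show that (5) is necessary in their list-of-points model.

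In the *planted problem*, one data point is at distance $1$ from the query and all others are at distance at least $c$. The task is to find the close point. For $s\ge1$, define $\alpha\in(0,1/3]$ and $\xi_*(s)$ by

$$s=\frac{1+3\alpha^2}{4\alpha},\qquad\xi_*(s)=\frac{\alpha(1-\alpha^2)}4.$$

Then $\xi_*(1)=2/27$. Since $\alpha=\frac1{4s}+\frac3{64s^3}+O(s^{-5})$, we also have $\xi_*(s)=\frac1{16s}+\frac1{128s^3}+O(s^{-5})$.

**Proposition 15.** *Suppose Gaussian KDE with $\epsilon=1/10$ can be solved with space $\mu^{-s-o(1)}$ and query time $\mu^{-\xi-o(1)}$, where $\xi<\xi_*(s)$. Then the planted problem with $c^2=1/(1-\alpha)$, in polylogarithmic dimension, can be solved with exponents that violate (5).*

The proof is in Appendix C.

## A Filters and Carving on the Sphere

*Proof of Lemma 6.* Part 1 follows from the Gaussian tail bound $e^{-\zeta^2k}$.

For part 2, apply Markov's inequality to $\exp(\sqrt{2k}\langle g,ux+vy\rangle)$. The probability that both vectors pass is at most $\exp\big(k[Q_\beta(u,v)-2(u\eta+v\zeta)]\big)$. The expression in square brackets equals

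$$Q_\alpha(u-a,v-b)-1-2uv(\alpha-\beta).$$

For part 3, let $\theta=(ax+by)/\|ax+by\|$. Since $\beta\ge\alpha>0$, we have $Q_\beta(a,b)\ge1$ and $\langle\theta,x\rangle\ge0$. By (2),

$$\langle\theta,x\rangle^2=1-\frac{b^2(1-\beta^2)}{Q_\beta(a,b)}\ge\eta^2.$$

Thus $\langle\theta,x\rangle\ge\eta$. In the same way, $\langle\theta,y\rangle\ge\zeta$.

Consider first the shifted filter $g=\sqrt{2k}\,\theta+g_0$, where $g_0$ is standard Gaussian. We use three facts about it.

- Both vectors pass if $\langle g_0,x\rangle\ge0$ and $\langle g_0,y\rangle\ge0$. Since $\beta\ge0$, this has probability at least $1/4$.
- A vector $x'\in U$ with $\langle\theta,x'\rangle<\gamma$ passes with probability at most $e^{-\max(\eta-\gamma,0)^2k}\le e^{-(\eta^2-2\gamma)k}$. The other vectors form at most an $e^{-k}$ fraction of $U$. So the expected number that pass is at most $2e^{-(\eta^2-2\gamma)k}|U|$. By Markov's inequality, the size condition fails with probability at most $2e^{-\gamma k}\le0.02$.
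- We have $\Pr[\langle g_0,\theta\rangle>2]<0.03$.

Hence, with probability at least $1/5$, the desired event holds and $\langle g_0,\theta\rangle\le2$. On this set, the ratio of the standard density to the shifted density is $e^{-k-\sqrt{2k}\langle g_0,\theta\rangle}\ge e^{-k-3\sqrt k}$. ∎

*Proof of Lemma 7.* Each removal multiplies $|U|$ by at most $1-e^{-2k}$. This gives the bound on the number of caps.

Suppose the current set is not spread. Then for some unit vector $\theta$, the set $V=\{x\in U:\langle\theta,x\rangle\ge\gamma\}$ has more than $e^{-k}|U|$ members. The mean of $V$ has norm at least $\gamma$, so the average of $\langle x,y\rangle$ over $V\times V$ is at least $\gamma^2$. Therefore at least a $\gamma^2/2$ fraction of these pairs have inner product at least $\gamma^2/2$.

It follows that at least $\gamma^2|V|/4$ points $y$ have $|C(y)|\ge\gamma^2|V|/4$. Since $\gamma^2|V|/4\ge e^{-2k}|U|$, the round stops with probability at most $\exp(-e^k)$. A union bound over the rounds, whose number is at most the initial size of $U$, completes the proof. ∎

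## B Deferred Proofs from Section 4

Fix the query $q$ and write $\Delta_x=\|x-q\|^2-1$. The *mass of a node* is $M_t(Y)=\sum_{x\in Y}e^{-t\Delta_x}$.

Every root has $R\le3d$. Lemma 7 shows that a node removes at most $e^{3k}$ caps. It also shows that the remainder at a node fails to be spread with probability at most $e^{-2\Lambda}$.

**Claim 16** (Geometry). *At a node with $R,R'>\gamma$,*

$$0\le1-\alpha\le\frac1{2RR'}+\gamma.\tag{6}$$

*If $q$ fits the node, $x\in Y$ and $\beta_x=\langle\hat x,\hat q\rangle$, then*

$$\frac{\Delta_x}{2RR'}-2\gamma\le\alpha-\beta_x\le\frac{\Delta_x}{2RR'}.\tag{7}$$

*Proof.* We have $1-\alpha=\frac{1-(R-R')^2}{2RR'}+\gamma$. The numerator lies in $[-3\nu,1]$, and $3\nu/(2\gamma^2)\le\gamma$. This proves (6).

Move $x$ to $o+R\hat x$ and $q$ to $o+R'\hat q$. Their distance changes by at most $2\nu$, and it is at most $R+R'$ both before and after. So its square changes by at most $4\nu(R+R')$. The new squared distance is $1+2RR'(\alpha+\gamma-\beta_x)$. Hence

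$$\Big|\alpha+\gamma-\beta_x-\frac{\Delta_x}{2RR'}\Big|\le\frac{4\nu}\gamma\le\gamma,$$

which is (7). ∎

**Claim 17** (Depth). *Let $\Phi=\ln|Y|+t$.*

1. *Every path from a root has at most $\ell=O(\ln^5\Lambda)$ cap edges. Every node has at most $e^{4k}$ cap children.*
2. *The potential $\Phi$ does not increase along cap edges. It drops by at least $(w-11\gamma)k$ along each filter edge.*
3. *Every node has $-4k/\gamma^2\le t\le\Lambda$. Every path has at most $h$ filter edges, where $hk=\Lambda/w+o(\Lambda)$.*

*Proof.* Put $\gamma_1=\gamma^2/2$. A point of a removed cap at distance $r\le R$ from $o$ has squared distance at most

$$r^2-2r\gamma_1^2R+\gamma_1^2R^2\le(1-\gamma_1^2)R^2$$

from the new center. The inequality holds at $r=0$ and $r=R$, and so on $[0,R]$ by convexity. Since $R>\gamma$, a cap child has data radius at most

$$(1-\gamma^4/8)R+\nu\le(1-\gamma^4/16)R.$$

Filter edges preserve $R$, and nodes with $R\le\gamma$ have no children. So a path has $O(\gamma^{-4}\ln(3d/\gamma))=O(\ln^5\Lambda)$ cap edges. Each call to Split creates at most $9d/\nu^2\le e^k$ nodes. This proves part 1.

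Cap edges preserve $t$ and pass to subsets. Along a filter edge, (6) and $uv\le4$ show that $\Phi$ drops by at least

$$(\eta^2-3\gamma)k+\frac{uvk}{RR'}\ \ge\ \big(\eta^2-3\gamma+2uv(1-\alpha-\gamma)\big)k\ \ge\ (w-11\gamma)k.$$

This proves part 2.

A node with children has $t>0$, and hence $\Phi>0$. One edge lowers $t$ by at most $4k/\gamma^2$. Every root has $0\le t\le\Phi\le\Lambda$. Part 3 follows. ∎

The *pattern* of a node is the sequence of edge types, cap or filter, on the path from its root. By Claim 17 there are at most $(h+\ell+1)^{\ell+1}=e^{o(\Lambda)}$ patterns. We will also use $e^{4k\ell}=e^{o(\Lambda)}$ and $T\le e^{(1+2\gamma)k}$.

*Proof of Lemma 11.*

**Recovery probability.** Let $p\in X$ satisfy $\|p-q\|\le1$. The grid separates $p$ from $q$ with probability at most $\|p-q\|_1/(4\sqrt d)\le1/4$. By the triangle inequality, every call to Split on a set containing $p$ creates a node that contains $p$ and that $q$ fits.

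At a visited node containing $p$, there are three possibilities: $p$ is in the stored list, or it is in a visited cap child, or it reaches Step 4. In the last case (7) gives $\beta_p\ge\alpha$. By Lemma 6(3), some visited filter child then contains $p$, except with probability

$$e^{-2\Lambda}+\exp\big(-\tfrac15e^{\gamma k-3\sqrt k}\big)\le2e^{-2\Lambda}.$$

Follow one child containing $p$ at each step. There are at most $h+\ell+1$ steps, so $p$ is reported with probability at least $1/2$.

**Space and preprocessing.** Fix a root with set $Y_0$ and potential $\Phi_0$, and a pattern with $i$ filter edges. At most $T^ie^{4k\ell}=e^{ik+o(\Lambda)}$ descendants have this pattern. By Claim 17, each of them satisfies

$$0\le\ln|Y|\le\Phi_0-wik+o(\Lambda).$$

If any exists, then $ik\le\Phi_0/w+o(\Lambda)$. Since $w\le1$, the total size of their sets is at most

$$e^{\Phi_0+(1-w)ik+o(\Lambda)}\le e^{\Phi_0/w+o(\Lambda)}.$$

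Each point belongs to at most $3/\nu$ roots. Therefore

$$\sum_{\text{roots}}e^{\Phi_0/w}\le e^{(1/w-1)\Lambda}\sum_{\text{roots}}|Y_0|e^D\le\frac3\nu\,e^{\Lambda/w}.$$

Summing over patterns gives $\sum_{\text{nodes}}|Y|\le e^{\Lambda/w+o(\Lambda)}$. A node takes time and space $|Y|e^{O(k)}$ to process, so both bounds follow.

**Visited nodes.** The tuple of a node, and whether it is visited, depend only on random choices made before it is processed. By Lemma 6(1), a visited node has at most $Te^{-(1-A)k}\le e^{(A+2\gamma)k}$ visited filter children in expectation. The query visits at most $3d/\nu$ roots. Multiplying along each pattern and summing over patterns,

$$\mathbb E[\text{number of visited nodes}]\le e^{(A+2\gamma)kh+o(\Lambda)}=e^{A\Lambda/w+o(\Lambda)}.\tag{8}$$

Apart from scanning its list, each visited node costs $e^{O(k)}=e^{o(\Lambda)}$ time.

**Visited mass.** The query fits at most one value of $R'$ in each call to Split. So the visited roots have disjoint sets, and their total mass is at most $M_D(X)$. For the same reason, the visited cap children of a node have total mass at most that of the node.

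By Lemma 6(2) and the left inequality of (7), the expected total mass of the visited filter children is at most

$$T\sum_{x\in Y}e^{-(1-B)k-2uv(\alpha-\beta_x)k}\;e^{-t\Delta_x+uvk\Delta_x/(RR')}\ \le\ Te^{-(1-B)k+4uv\gamma k}M_t(Y)\ \le\ e^{(B+18\gamma)k}M_t(Y).$$

Multiplying along patterns again gives

$$\mathbb E[\text{total mass of visited nodes}]\le M_D(X)\,e^{B\Lambda/w+o(\Lambda)}.\tag{9}$$

**Scanning the lists.** We compare the length of a visited list with the mass of its node. There are three cases.

- Suppose $t\le0$. Since $\Delta_x\ge-1$, every point contributes at least $e^{-|t|}\ge e^{-4k/\gamma^2}$ to the mass.
- Suppose $t>0$ and $\min(R,R')\le\gamma$. Then $\|x-q\|\le R+R'\le1+3\gamma$, so $\Delta_x\le7\gamma$. Every point contributes at least $e^{-7\gamma\Lambda}$.
- Suppose the list is stored in Step 3, so that $\alpha\le0$, and suppose the remainder is spread. Taking $\theta=-\hat q$ in Definition 5, at least half of its points have $\beta_x>-\gamma$. By (6), $2RR'\le1/(1-\gamma)\le2$. By (7), these points have $\Delta_x\le6\gamma$, so each contributes at least $e^{-6\gamma\Lambda}$.

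In each case, the length of the list is at most $e^{o(\Lambda)}$ times the mass. Remainders that are not spread add at most $e^{-2\Lambda}|X|\le1$ to the expected list length of each visited node. Together with (8) and (9), this proves the query bound. ∎

## C Deferred Proofs from Section 5

*Proof of Lemma 12.* Throughout, $z=\sqrt{1-\alpha^2}$.

For (a) and (b) we use plans with $(u,v)=(a,b)$, so that $Q_\alpha(u-a,v-b)=0$. Such a plan is determined by the ratio $r=a/b$, and it has

$$W=\frac{r^2+2r+\alpha^2}{1+r^2+2\alpha r},\qquad1-\zeta^2=\frac{r^2(1-\alpha^2)}{1+r^2+2\alpha r}.$$

**(a)** Take $r=(1+\alpha)/2$. Then $W=1$, and $1-\zeta^2$ equals

$$A_0(\alpha)=\frac{(1+\alpha)^3(1-\alpha)}{5+6\alpha+5\alpha^2}.$$

This is at most $27/125$, because

$$27(5+6\alpha+5\alpha^2)-125(1+\alpha)^3(1-\alpha)=(5\alpha-1)^2(5\alpha^2+12\alpha+10).$$

**(b)** If $\alpha^2\ge w$, take $r=0$. Otherwise, by continuity, there is an $r\in(0,(1+\alpha)/2]$ with $W=w$. It is found by solving an equation of degree at most two. The inequality $1-\zeta^2\le W^2/4$ is equivalent to

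$$4(1-\alpha^2)(1+r^2+2\alpha r)\le(r+2+\alpha^2/r)^2.$$

The left side is at most $4-4\alpha^2+4r^2+8\alpha r$. Since $r\le1$, the right side is at least $(r+2)^2+6\alpha^2$. Using $3r^2\le\frac32r(1+\alpha)$ and $r\ge r^2$, the right side minus the left is at least

$$4r-3r^2-8\alpha r+10\alpha^2\ \ge\ \tfrac52r-\tfrac{19}2\alpha r+10\alpha^2\ \ge\ \tfrac52(r-2\alpha)^2\ \ge\ 0.$$

**(c)** On $[1/2,1]$ the numerator of $A_0$ decreases and its denominator increases. Also $A_0(5/6)=1331/17460<1/13$. So the plan from (a) works for $\alpha\ge5/6$.

For $\alpha<5/6$, consider the linear map

$$\pi(x_1,x_2)=(x_2/z,\ x_1-\alpha x_2/z),$$

which satisfies $Q_\alpha(\pi(x_1,x_2))=x_1^2+x_2^2$. All decimals in this part are exact. Let $H=1+3.465^2>13$ and take

$$(a,b)=\frac{\pi(3.465,\ 1)}{\sqrt H},\qquad(u,v)=\frac{\pi(4.065,\ 1.8)}{\sqrt H}.$$

These numbers are nonnegative, because $\alpha/z<5/\sqrt{11}<1.51$. They satisfy $Q_\alpha(a,b)=1$ and

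$$1-\zeta^2=Q_\alpha(u-a,v-b)=1/H<1/13.$$

It remains to show that $W\ge1$. By (2),

$$H(W-1)=\frac{3.6\,(4.065z-1.8\alpha)}{1+\alpha}-(3.465z-\alpha)^2.$$

Substitute $\alpha=\frac{1-\tau^2}{1+\tau^2}$ and $z=\frac{2\tau}{1+\tau^2}$, where $\tau>1/\sqrt{11}>0.3$. Then

$$\begin{aligned}(1+\tau^2)^2H(W-1)&=(3.24\tau^2+14.634\tau-3.24)(1+\tau^2)^2-(\tau^2+6.93\tau-1)^2\\&=(\tau-0.6)^2G(\tau)-1.0533936\,(\tau-0.6)+0.02857328,\end{aligned}$$

where

$$G(\tau)=3.24\tau^4+18.522\tau^3+23.3\tau^2+36.70008\tau-13.612804.$$

The polynomial $G$ increases for $\tau\ge0$, with $G(0.3)>0$ and $G(0.6)>21$. For $0.3\le\tau\le0.6$, all three terms above are nonnegative. For $\tau\ge0.6$, their sum is at least

$$21(\tau-0.6)^2-1.06(\tau-0.6)+0.028.$$

This quadratic has negative discriminant, so it is positive.

**(d)** If $z\le\sigma$, the plan $(1,0,1,0)$ has $W=1$, $1-\zeta^2=z^2$ and $Q_\alpha(u-a,v-b)=0$, so it works.

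Otherwise, put $f=z\sqrt{1-\sigma^2}-\sigma\alpha>0$ and $y=\alpha-\sigma$, and take

$$a=\sigma/z,\qquad b=f/z,\qquad u=a+\sigma b,\qquad v=b+\sigma a.$$

Then $\zeta=\sqrt{1-\sigma^2}$. Hence $Q_\alpha(a,b)=\zeta^2+z^2a^2=1$ and $Q_\alpha(u-a,v-b)=\sigma^2$.

It remains to bound $W$. We have $\eta^2=1-f^2$ and

$$uv=\sigma+ab(1+\sigma^2-2\sigma\alpha)=\sigma(1+f)+\sigma fy^2/z^2.$$

The identity $(f+\sigma\alpha)^2=(1-\sigma\alpha)^2-y^2$ can be written as $y^2=(1+f)(1-f-2\sigma\alpha)$. Using it twice gives

$$W=y^2+2\sigma(1+f)+\frac{2\sigma fy^2}{1+\alpha}=4\sigma-4\sigma^3-4\sigma^2y+\chi y^2,$$

where

$$\chi=1-2\sigma\Big(\frac1{1+f}-\frac f{1+\alpha}\Big).$$

With $r=y/\sigma^2$, we must therefore show that $\chi r^2-4r+5\ge0$.

Since $\sigma\le0.28$, we have $f\ge\max(0,\ 0.96z-0.28\alpha)$. For $\alpha\ge0.28$ we also have $r\ge(\alpha-0.28)/0.0784$. Evaluating at the endpoints of each range gives the following bounds.

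| Range of $\alpha$ | $f\ge$ | $\chi\ge$ | $r\ge$ |
|---|---|---|---|
| $(0,\ 0.6]$ | $0.6$ | $0.86$ | not needed |
| $[0.6,\ 0.8]$ | $0.352$ | $0.69$ | $4$ |
| $[0.8,\ 0.9]$ | $0.16$ | $0.56$ | $6$ |
| $[0.9,\ 1]$ | $0$ | $0.44$ | $7.9$ |

Replace $\chi$ by its lower bound. In the first row the quadratic has negative discriminant. In each other row it is positive at the listed value of $r$, and increasing from there on. ∎

*Proof of Proposition 15.* Take a planted instance with $m$ points. Rescale it so that the planted point has squared distance $L=\ln(8m)/(c^2-1)$ from the query. Every other point then has kernel value at most $e^{-L}/(8m)$.

Fix one bit position in the indices of the points. Form a dataset containing each point once if its bit is $0$, and twice if its bit is $1$. Let $m'\in[m,2m]$ be the size of this dataset, and put $\mu_0=e^{-L}/m'$.

The density at the query lies in $[\mu_0,1.25\mu_0]$ if the planted point has bit $0$. It lies in $[2\mu_0,2.25\mu_0]$ if the planted point has bit $1$. Thus $\mu=3\mu_0$ satisfies Definition 3, and a $1\pm\frac1{10}$ estimate reveals the bit. Using $O(\log m)$ independent structures for each bit position recovers the whole index with high probability.

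Here $1/\mu=\Theta(m^{1/\alpha})$. The resulting exponents are

$$\rho_s=\frac s\alpha-1=\frac{1-\alpha^2}{4\alpha^2},\qquad\rho_q=\frac\xi\alpha<\frac{1-\alpha^2}4.$$

Dividing (5) by $c^2$ turns it into $\sqrt{\rho_q}+\alpha\sqrt{\rho_s}\ge\sqrt{1-\alpha^2}$, which these exponents violate. ∎
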